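# On–Off Normalized Guidance in Masked Diffusion: Three Intervals for Two Tokens, $\Theta(d^{5/4})$ for $d$ Tokens in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Guidance schedules improve masked diffusion in practice, and a two-token analysis by Rojas et al. (2025) favors increasing schedules with three phases. We determine how far such conclusions extend without assumptions on the data. We study their normalized mechanism with exact scores, exact simulation, and positive strengths that depend only on time.

For two tokens, three intervals reproduce any on–off schedule exactly. For $d\ge3$ tokens and any fixed number $m\ge 2$ of strengths, matching a schedule to small Hellinger error $\varepsilon$ takes $\Theta(d^{5/4}/\sqrt\varepsilon)$ intervals in the worst case. The upper bound holds for all data at once. The lower bound has a vocabulary of constant size, has the tilted distribution as its target, and allows arbitrary monotone ramps in place of intervals. If neither the number of strengths nor the vocabulary is bounded, the worst case at fixed total variation error is $\Theta(d^2)$ monotone pieces. Finally, every schedule, including every decreasing one, samples the tilted distribution exactly on some family of data on which each other schedule fails as $d\to\infty$.

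## 1 Introduction

Classifier-free guidance (CFG) strengthens a conditioning signal by extrapolating from an unconditional model toward a conditional one (Ho & Salimans, 2021). It has been adapted to discrete diffusion (Nisonoff et al., 2024; Schiff et al., 2024), and its strength is often varied during sampling. A common choice switches guidance on for a single interval (Kynkäänniemi et al., 2024).

Rojas et al. (2025) studied such schedules for masked diffusion. They normalized the guided rates so that guidance no longer changes the unmasking speed. They then computed the output for two tokens, taking three intervals as a representative case. From this formula and a toy example they argued for weak early guidance, strong late guidance, and three phases. Their image experiments support increasing schedules.

Other tasks appear to prefer other shapes. Zhou & Van de Cruys (2026) learn piecewise constant guidance over thirteen strengths, and obtain hump-shaped schedules on some language tasks and decreasing ones on others. This raises two questions:

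- How many intervals does a schedule need when there are $d$ tokens?
- Can any schedule shape be ruled out without knowing the data?

We answer both for normalized guidance with exact scores, exact simulation, and positive strengths that depend only on time. Our contributions are:

- **A sharp rate.** Any schedule with $m$ strengths can be replaced by one with $k$ intervals at Hellinger error $O_m(d^{5/2}/k^2)$. For every $d\ge3$, an example with 65 symbols gives the matching lower bound $\Omega(\min\{1,d^{5/2}/k^2\})$. A schedule may therefore need many more intervals than there are tokens.
- **The role of two tokens.** For $d=2$, there is an exact replacement with $m^2$ intervals, or three if $m=2$. For $d\ge3$, no bounded number of intervals is always exact.
- **Unrestricted strengths.** At fixed total variation error, $O(d^2)$ monotone pieces always suffice. This order is necessary when the vocabulary may grow with $d$.
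- **No universally preferred shape.** Any given schedule is, as $d\to\infty$, the only one that samples the tilted distribution on some data with three symbols.

## 2 Preliminaries

Sequences lie in $V^d$, where $V$ is a finite vocabulary that excludes the mask. The *data* are two distributions $p,q$ on $V^d$, with $q>0$ wherever $p>0$. For $S\subseteq[d]$, we write $p(x_S)$ for a marginal. For $W>1$, the **tilted distribution** is
$$p^{(W)}(x)\propto p(x)^Wq(x)^{1-W}.$$
We measure error by total variation and by the Hellinger distance, defined by $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. They satisfy $H^2/2\le \mathrm{TV}\le H$. The letters $c,C$ denote positive universal constants that may change between lines.

### 2.1 Normalized guidance

We measure time by the expected fraction $s\in[0,1]$ of unmasked tokens, so generation runs from $0$ to $1$. This reparametrization absorbs the noise schedule.

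We use the per-position softmax mechanism of Rojas et al. (2025, Listing 1), in continuous time. Each masked position is revealed at rate $1/(1-s)$. If $x_S$ is visible and the strength is $a>0$, then position $i$ receives the value $x_i$ with probability proportional to
$$p(x_{S\cup\{i\}})^a\,q(x_{S\cup\{i\}})^{1-a}.\tag{1}$$
Values with zero probability under $p$ are never chosen. The strength $a=1$ means that guidance is off.

### 2.2 Guidance schedules and random words

A **schedule** is a measurable function $w:[0,1]\to(0,\infty)$, and $P_w$ is its output distribution. It has **$k$ intervals** if $[0,1]$ splits into at most $k$ intervals on whose interiors $w$ is constant. It has **$k$ monotone pieces** if $w$ is monotone on each interior. An **on–off** schedule takes only the values $1$ and $W$.

The rates do not depend on the state or the strength. Hence the unmasking times are independent and uniform, and their order is a uniform permutation independent of the sorted times $U_1<\dots<U_d$. This is the usual random-order description of masked diffusion (Ou et al., 2024; Zheng et al., 2024). The schedule enters only through the **word**
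$$\mathbf a=(a_1,\dots,a_d)=(w(U_1),\dots,w(U_d)).$$
Write $\mu_w^d$ for its law. Then
$$P_w=\int K_{\mathbf a}\,d\mu_w^d(\mathbf a),\tag{2}$$
where $K_{\mathbf a}$ is the output law when positions are revealed in uniform random order and step $j$ uses strength $a_j$.

### 2.3 Earlier analyses

**Guidance in low dimension.** He et al. (2025) solve the unnormalized dynamics for one and two tokens at constant strength. Rojas et al. (2025) treat schedules in the same dimensions. We know of no earlier bound on the number of intervals as a function of $d$.

**Limits of words.** The probabilities $\mu_w^d(\mathbf a)$ are the subsequence densities studied by Hàn et al. (2020). They show that densities of length three force a word to be quasi-random, while a word with three runs has the right densities of length two. This is the qualitative source of the change between $d=2$ and $d=3$. Their quantitative statement gives a gap of order $k^{-3}$ for $k$ runs at length three. Their Cauchy–Schwarz argument is the antecedent of our identity (6).

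**Switched systems.** Matching iterated integrals of order at most two on short cells is a known way to obtain second-order accuracy (Pietrus & Veliov, 2009; Krastanov & Veliov, 2010). Splitting schemes with positive steps cannot exceed order two in general (Sheng, 1989; Suzuki, 1991). These results anticipate the factor $k^{-2}$ for a fixed system. The new part of our rate is its sharp dependence on $d$. Our two-token proof uses the link between second-order integrals and comparisons of independent random variables (Abels & Vinberg, 2019).

## 3 Methodology

We start with two tokens in Section 3.1 and give the matching bounds for $d$ tokens in Sections 3.2 and 3.3. Section 3.4 removes the limit on the number of strengths, and Section 3.5 compares schedule shapes. Full proofs are in the appendices.

### 3.1 A few intervals are exact in 2D

**Theorem 1.** *Let $w$ take at most $m$ values. There is a schedule $w'$ with $m^2$ intervals, using only those values, such that $\mu^1_{w'}=\mu^1_w$ and $\mu^2_{w'}=\mu^2_w$. Thus $P_{w'}=P_w$ for all data with $d=2$. If $m=2$, three intervals suffice.*

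For two tokens and on–off guidance, the three-interval formula of Rojas et al. therefore describes every attainable output.

### 3.2 A lower bound in higher dimensions

**Theorem 2.** *For every $d\ge3$ and $W>1$, there are data with $|V|=65$ such that the following hold for every $k\ge1$.*

1. *Choosing the strength of each token from $\{1,W\}$ by an independent fair coin samples $p^{(W)}$ exactly.*
2. *Some on–off schedule $w$ with $k$ intervals satisfies $H(P_w,p^{(W)})\le Cd^{5/2}/k^2$.*
3. *Every schedule $w$ with $k$ monotone pieces, whatever positive strengths it uses, satisfies*
$$H(P_w,p^{(W)})\ge c\min\Big\{1,\frac{d^{5/2}}{k^2}\Big\},\qquad \mathrm{TV}(P_w,p^{(W)})\ge1-C\,\frac{(k+d)^4}{d^5}.$$

On these data, the best total variation error tends to one if $k=o(d^{5/4})$, and to zero if $k/d^{5/4}\to\infty$.

**The source of the exponent.** Given their two neighbors, two consecutive unmasking times are a sorted pair of independent points in a common interval. Their strengths are therefore positively correlated. The interval has length about $1/d$, and $k$ switches can reduce the correlation only to about $(d/k)^2$. Our data store a running parity, so that each token records the product of two consecutive guided choices. The total bias is then $d^3/k^2$, while the noise is $\sqrt d$. These balance at $k=d^{5/4}$.

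**The cost of indexing by time.** The rule in part 1 changes strength at most $d-1$ times, but it does so in response to unmasking events. Choosing a time schedule at random in advance does not achieve this. The total variation bound in part 3 uses one test for all schedules with $k$ monotone pieces, so it also holds for their mixtures.

### 3.3 A matching upper bound for all data

**Theorem 3.** *Let $w$ take at most $m$ values, and let $d,k\ge1$. There is a schedule $w'$ with $k$ intervals, using only those values, such that for every vocabulary and all data,*
$$H(P_w,P_{w'})\le H(\mu_w^d,\mu_{w'}^d)\le C_m\frac{d^{5/2}}{k^2}.$$
*The constant $C_m$ depends only on $m$ and grows polynomially.*

A first attempt applies Theorem 1 on equal cells. This is exact unless three unmasking times share a cell, and it gives a bound of order $d^{3/2}$ intervals. To reach $d^{5/4}$, the local errors must add in squares. Rare words obstruct this, because the replacement may make them much more likely. We handle them by placing cuts at equally spaced levels of the fourth root of each regularized prefix probability.

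### 3.4 Schedules with unrestricted strengths

**Theorem 4.**

1. *For every schedule $w$ and every $k\ge1$, there is a schedule $w'$ with $k$ monotone pieces such that $\mathrm{TV}(P_w,P_{w'})\le\binom d2/k$ for all $d$ and all data.*
2. *For every $d\ge3$ and $W>1$, there are data on a finite vocabulary depending on $d$, and a piecewise constant $w^*$ with values in $[1,W]$, such that $P_{w^*}=p^{(W)}$. For every $k\ge1$, every schedule $w$ with $k$ monotone pieces satisfies*
$$\mathrm{TV}(P_w,p^{(W)})\ge1-Ce^{-cd/\sqrt k}.$$

In particular, the dependence on $m$ in Theorem 3 cannot be removed.

### 3.5 Which schedules can perform best?

For a schedule $w$, put $\Psi_w(t)=\int_0^t\tanh(w(s)-1)\,ds$, and define
$$D(w,w^*)=\int_0^1|\Psi_w(t)-\Psi_{w^*}(t)|\,dt.$$
This vanishes only when $w=w^*$ almost everywhere.

**Theorem 5.** *Fix $W>1$ and any schedule $w^*$. For every $d\ge2$, there are data with $|V|=3$ such that $P_{w^*}=p^{(W)}$, while every $w$ with $D(w,w^*)>0$ satisfies*
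$$\mathrm{TV}(P_w,p^{(W)})\ge1-\frac{40}{D(w,w^*)\sqrt d}.$$
*Unless $w^*$ is nondecreasing outside a null set, this error tends to one uniformly over all nondecreasing $w$ as $d\to\infty$.*

For example, a decreasing ramp can be exact while every increasing or constant schedule is almost singular to the target. Any theorem that prefers increasing schedules for sampling $p^{(W)}$ must therefore restrict the data.

## 4 Conclusions

For normalized on–off guidance, three intervals capture every two-token output. In higher dimensions, the worst-case requirement at fixed small error is $\Theta(d^{5/4})$ intervals. It rises to $\Theta(d^2)$ monotone pieces when strengths and vocabulary are unrestricted. By (2), a rule that draws a word in advance and indexes it by the number of unmasked tokens reproduces any time schedule with only $d$ strengths.

**Limitations and future work.** Our examples are worst-case constructions and do not contradict the experiments of Rojas et al. Their conditional distributions have zeros, and the conditioning class can be very rare. The tilted distribution is encoded in the partition function of the final step, which normalization discards. We have not optimized constants, and we do not treat score or discretization errors. For a fixed vocabulary of at least 65 symbols and unrestricted strengths, our bounds leave a gap between $d^{5/4}$ and $d^2$ monotone pieces.

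## A Notation and general results

We use three standard facts.

- **Hellinger distance.** $H^2$ is jointly convex, is subadditive over product measures, and does not increase under a Markov kernel.
- **Efron–Stein.** If changing any one of $n$ independent inputs changes a function by at most $b$, its variance is at most $nb^2$.
- **Carathéodory.** The mean of a bounded measurable map into $\mathbb R^n$ is a convex combination of at most $n+1$ of its values.

All our examples come from one lemma. Let $G$ be a finite abelian group, fix $g_\star\in G$, and put $\mathcal C=\{x\in G^d:\prod_i x_i=g_\star\}$. Let $V=G\cup\{\bot\}$, where $\bot$ is an ordinary extra symbol. Let $p$ be uniform on $\mathcal C$.

**Lemma 6.** *Let $W>1$. Let $\theta(x_S)$ be any real function of the partial sequences $x_S\in G^S$ with $1\le|S|\le d-1$. Let $\pi$ be any strictly positive distribution on $\mathcal C$. There is a strictly positive distribution $q$ on $V^d$ with $p^{(W)}=\pi$ for which (1) acts as follows.*

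- *In the first $d-1$ steps, it draws $x_i\in G$ with probability proportional to $\exp\big((a-1)\theta(x_{S\cup\{i\}})\big)$.*
- *In the last step, it chooses the unique completion in $\mathcal C$.*

*Proof.* Set $h(\emptyset)=1$ and $h(x_S)=e^{-\theta(x_S)}$ for $1\le|S|\le d-1$. On full sequences, set $h=\pi^{-1/(W-1)}$ on $\mathcal C$ and $h=1$ on the rest of $G^d$. For $x_S\in G^S$, define
$$q(x_S,\bot_{S^c})=\sum_{R\supseteq S}\ \sum_{x_{R\setminus S}\in G^{R\setminus S}}(-1)^{|R\setminus S|}\,\eta^{|R|}\,h(x_R).$$
This equals $\eta^{|S|}(h(x_S)+O(\eta))$, so all entries are positive for small enough $\eta>0$. The marginal at $x_A\in G^A$ is
$$\sum_{R\supseteq A}\ \sum_{x_{R\setminus A}}\eta^{|R|}h(x_R)\sum_{S:\,A\subseteq S\subseteq R}(-1)^{|R\setminus S|}=\eta^{|A|}h(x_A).$$
Taking $A=\emptyset$ shows that $q$ has total mass one.

Under $p$, any $d-1$ tokens are independent and uniform on $G$, and they determine the last token. Substituting into (1) gives both sampling rules. Finally, $p^{(W)}\propto h^{1-W}=\pi$ on $\mathcal C$. ∎

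The sampler in Lemma 6 does not depend on $\pi$, and its output law is always strictly positive on $\mathcal C$. We may therefore choose $\theta$ first and then take $\pi$ to be the output law of any distribution of words. Since $q>0$, we can also write $q$ as a mixture of $p$ and another distribution. Thus $p$ is a class-conditional distribution of $q$.

## B Proofs in 2D

*Proof of Theorem 1.* Discard strengths that are used only on null sets. Let $\ell_a$ be the measure of $w^{-1}(a)$, and let $\nu_a$ be the uniform distribution on that set. Then $\mu_w^1(a)=\ell_a$ and $\mu^2_w(a,a)=\ell_a^2$. For $a\ne b$,
$$\mu_w^2(a,b)=2\ell_a\ell_b\,\gamma_{ab},\qquad \gamma_{ab}=\int\nu_b((s,1])\,d\nu_a(s)=1-\gamma_{ba}.$$

Process the strengths one at a time, holding the other current measures fixed. By Carathéodory, $\nu_a$ can be replaced by a distribution with at most $m$ atoms in $w^{-1}(a)$ that preserves the numbers $\gamma_{ab}$ for $b\neq a$. The measures still live on disjoint sets, so there are no ties and $\gamma_{ba}$ is preserved too.

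At the end there are at most $m^2$ atoms. List them from left to right. Give an atom of $\nu_a$ with weight $y$ an interval of length $y\ell_a$ and strength $a$. The resulting schedule has the same $\ell_a$ and $\gamma_{ab}$.

For two strengths, use $a,b,a$ with lengths $\gamma_{ab}\ell_a$, $\ell_b$, and $(1-\gamma_{ab})\ell_a$. ∎

## C Proof of the upper bound

For an interval $I$ and a word $\mathbf a$ of length $n$, let
$$\sigma_I(\mathbf a)=\mathrm{Vol}\{t_1<\dots<t_n\text{ in }I:\ w(t_j)=a_j\text{ for all }j\}.$$
Write $\sigma=\sigma_{[0,1]}$, so that $\mu_w^n=n!\,\sigma$. Primes refer to $w'$. We say that $w'$ **matches** $w$ on a finite partition into intervals if $\sigma_I=\sigma'_I$ on words of length at most two, for every cell $I$.

**Lemma 7.** *Fix $w$, a word $\mathbf a$ of length $n\ge1$, and a real $r>0$. There are at most $2nr$ cut points with the following property. If $w'$ matches $w$ on a partition that includes these cuts, then*
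$$\big|\sqrt{\sigma(\mathbf a)}-\sqrt{\sigma'(\mathbf a)}\big|\le 2^{7n}/r^2.$$

*Proof.* We drop the argument $\mathbf a$. If $r<1$, no cuts are needed, because $\sigma,\sigma'\le1$. Assume $r\ge1$, and let $\alpha_j$ be Lebesgue measure restricted to $w^{-1}(a_j)$.

**Reduction to triple collisions.** Split $\sigma$ and $\sigma'$ according to the cells $I_1\le\dots\le I_n$ that contain $t_1,\dots,t_n$. Each term factors over the distinct cells. The terms for $w$ and $w'$ therefore agree if no cell occurs three or more times. In every case, both lie between $0$ and $\prod_l\alpha_l(I_l)$. Hence
$$|\sigma-\sigma'|\le\sum_{j=1}^{n-2}E_j,\qquad E_j=\sum_{\substack{I_1\le\dots\le I_n\\ I_j=I_{j+1}=I_{j+2}}}\ \prod_{l=1}^n\alpha_l(I_l).$$
This settles $n\le2$, so assume $n\ge3$.

**The cuts.** Put $\delta=r^{-4}$ and define
$$F_0=1,\qquad F_j(t)=\delta+\int_0^tF_{j-1}\,d\alpha_j.$$
These functions are continuous, nondecreasing, and at least $\delta$. They satisfy $F_{j+1}\le\delta+F_j\le2F_j$. A word of length $l$ has volume at most $1/l!$, so expanding the recursion gives
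$$F_n(1)\le\sigma+e\delta,\qquad F_j(1)\le1+e<16.$$
For each $1\le j\le n$ and each multiple of $1/r$ attained by $F_j^{1/4}$, cut at one point where it is attained. This uses at most $2nr$ cuts.

**Estimates on a cell.** Let a cell $I$ have endpoints $I^-<I^+$, and write $F_j(I)=F_j(I^+)$. The function $F_j^{1/4}$ is at least $1/r$ and increases by at most $1/r$ on $I$. Therefore
$$F_j(I)\le16F_j(I^-),\qquad F_j(I)-F_j(I^-)\le\tfrac4r F_j(I)^{3/4}.$$
The first inequality gives $F_{j-1}(I)\alpha_j(I)\le16\,(F_j(I)-F_j(I^-))$. Summing this over cells, or combining it with the second inequality, yields
$$\sum_{J\le I}F_{j-1}(J)\alpha_j(J)\le16F_j(I),\qquad F_{j-1}(I)\alpha_j(I)\le\frac{64}rF_j(I)^{3/4}.\tag{3}$$
Apply the second bound twice and use $F_{j+1}\le 2F_j$:
$$F_{j-1}(I)\alpha_j(I)\alpha_{j+1}(I)\le\frac{2^{12}}{r^2}F_j(I)^{-1/4}F_{j+1}(I)^{3/4}\le\frac{2^{13}}{r^2}F_{j+1}(I)^{1/2}.\tag{4}$$

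**Summation.** In $E_j$, sum over $I_1,\dots,I_{j-1}$ using the first bound in (3), and then apply (4). This gives
$$E_j\le\frac{2^{13}16^{j-1}}{r^2}\sum_{I_{j+2}\le\dots\le I_n}F_{j+1}(I_{j+2})^{1/2}\prod_{l=j+2}^n\alpha_l(I_l).$$
The weights $\prod_l\alpha_l(I_l)$ sum to at most one. By Cauchy–Schwarz and $n-j-1$ further uses of (3), the last sum is at most $(16^{n-j-1}F_n(1))^{1/2}$. Consequently,
$$|\sigma-\sigma'|\le Br^{-2}\big(\sqrt\sigma+2r^{-2}\big),\qquad B=32n\,16^n.$$

If $\sqrt\sigma\ge r^{-2}$, use $|\sqrt\sigma-\sqrt{\sigma'}|\le|\sigma-\sigma'|/\sqrt\sigma$. Otherwise use $|\sqrt\sigma-\sqrt{\sigma'}|\le|\sigma-\sigma'|^{1/2}$. Both give at most $3Br^{-2}$, and $3B\le2^{7n}$ for $n\ge3$. ∎

*Proof of Theorem 3.* The first inequality follows from (2). For the second, put $\Lambda=2^{23}m^5$ and split $[0,1]$ into $N=\Lambda d$ equal blocks. Fix an integer $r\ge1$.

Rescale each block to $[0,1]$. For every $n\ge1$ and each of the at most $m^n$ words of length $n$, insert the cuts of Lemma 7 with parameter $r/(4m)^n$. The number of cuts in a block is at most
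$$2r\sum_{n\ge1}n4^{-n}<r.$$
Apply Theorem 1, rescaled, on every cell. The resulting $w'$ matches $w$ and has at most $m^2Nr$ intervals.

Let $n_b$ be the number of unmasking times in block $b$. These counts have the same law for both schedules, and $\Pr(n_b=n)\le\Lambda^{-n}/n!$. Given the counts, the subwords in different blocks are independent. Their laws are $n_b!\,\sigma_b$ and $n_b!\,\sigma'_b$, where the volumes are computed in the rescaled block. Convexity, subadditivity, and Lemma 7 give
$$\begin{aligned}H^2(\mu_w^d,\mu_{w'}^d)&\le\sum_{b=1}^N\sum_{n\ge1}\Lambda^{-n}\sum_{|\mathbf a|=n}\Big(\sqrt{\sigma_b(\mathbf a)}-\sqrt{\sigma_b'(\mathbf a)}\Big)^2\\&\le\frac N{r^4}\sum_{n\ge1}\Big(\frac{m\,2^{14}(4m)^4}{\Lambda}\Big)^n=\frac N{r^4}.\end{aligned}$$

If $k\ge m^2N$, take $r=\lfloor k/(m^2N)\rfloor\ge k/(2m^2N)$. This proves the theorem with $C_m=4m^4\Lambda^{5/2}$. If $k<m^2N$, the claimed bound exceeds $\sqrt2$, so a constant schedule suffices. ∎

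## D Proof of the lower bound

### D.1 The data

Use Lemma 6 with $G=\{\pm1\}^6$ and $g_\star=(-1,\dots,-1)$. A token consists of signs $(z^\ell,u^\ell,v^\ell)$ for $\ell=1,2$. Choose $\beta$ with $\tanh(\beta(W-1))=1/2$, and set
$$\theta(x_S)=\sum_{\ell=1}^2\ell\beta\Big[\prod_{i\in S}z_i^\ell+\mathbf 1_{|S|\le d-2}\sum_{i\in S}u_i^\ell+\mathbf 1_{|S|\ge2}\sum_{i\in S}v_i^\ell\Big].$$
Let $\pi$ be the output law when $\mathbf a$ is uniform on $\{1,W\}^d$. Then $p^{(W)}=\pi$, which is part 1 of Theorem 2.

Define $\phi(a)\in\mathbb R^2$ by $\phi_\ell(a)=\tanh(\ell\beta(a-1))$, and put
$$b=\tfrac12\big(\phi(1)+\phi(W)\big)=(1/4,\,2/5).$$
Every $\phi(a)$ lies on the graph of the 2-Lipschitz function $\psi(y)=2y/(1+y^2)$. Since $\psi(b_1)-b_2=6/85$, we have
$$\|\phi(a)-b\|_\infty\ge\kappa:=2/85\qquad\text{for all }a.\tag{5}$$

Our test statistic is
$$T(x)=\sum_{\ell=1}^2\Big[(d-2)b_\ell^2+\sum_{i=1}^d\big(z_i^\ell-(1+b_\ell)u_i^\ell+(1-b_\ell)v_i^\ell\big)\Big].$$

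**Lemma 8.** *For every word,*
$$\mathbb E[T\mid\mathbf a]=\sum_{j=1}^{d-2}\big\langle\phi(a_j)-b,\ \phi(a_{j+1})-b\big\rangle.$$
*In particular, $\mathbb E_\pi T=0$. Moreover, $\operatorname{Var}T\le Cd$ under $\pi$ and under every $P_w$.*

*Proof.* Since $T$ is symmetric in the positions, we may index tokens by their order of unmasking. Put $y_j^\ell=z_1^\ell\cdots z_j^\ell$, so that $y_0^\ell=1$ and $y_d^\ell=-1$.

Fix $\mathbf a$. At a step $j\le d-1$, Lemma 6 makes the six signs $y_j^\ell,u_j^\ell,v_j^\ell$ conditionally independent, with respective means
$$\phi_\ell(a_j),\qquad\mathbf 1_{j\le d-2}\,\phi_\ell(a_j),\qquad\mathbf 1_{j\ge2}\,\phi_\ell(a_j).$$
These means do not depend on the past, so all $6(d-1)$ signs are independent. The forced signs $u_d^\ell$ and $v_d^\ell$ have mean zero, because $u_{d-1}^\ell$ and $v_1^\ell$ are fair.

Fix $\ell$ and abbreviate $\varphi_j=\phi_\ell(a_j)$. Put $A=\sum_{j=1}^{d-2}\varphi_j$ and $B=\sum_{j=1}^{d-2}\varphi_{j+1}$. These are the means of $\sum_j u_j^\ell$ and $\sum_j v_j^\ell$. Since $z_j^\ell=y_{j-1}^\ell y_j^\ell$, the mean of $\sum_j z_j^\ell$ is
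$$\varphi_1-\varphi_{d-1}+\sum_{j=1}^{d-2}\varphi_j\varphi_{j+1}=A-B+\sum_{j=1}^{d-2}\varphi_j\varphi_{j+1}.$$
The $\ell$-th bracket of $T$ therefore has mean $\sum_{j=1}^{d-2}(\varphi_j-b_\ell)(\varphi_{j+1}-b_\ell)$, as claimed. For the coin rule, the vectors $\phi(a_j)-b$ are independent and centered, so $\mathbb E_\pi T=0$.

Changing one of the independent signs changes at most two signs of the output. Efron–Stein gives $\operatorname{Var}(T\mid\mathbf a)\le Cd$. The conditional mean is a function of $d$ independent coins, or of the $d$ independent unsorted times. Changing one input deletes one letter of the word and inserts another. This affects a bounded number of the bounded terms in the sum. Thus the conditional mean also has variance at most $Cd$. ∎

### D.2 Consecutive strengths are correlated

**Lemma 9.** *If $w$ has $k$ monotone pieces, then $\mathbb E_{P_w}T\ge cd^3/(k+d)^2$.*

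*Proof.* Put $f=\phi\circ w-b$, $\Phi(t)=\int_0^tf$, and $U_0=0$. Given $U_{j-1}$ and $U_{j+2}$, the pair $(U_j,U_{j+1})$ is a sorted pair of independent uniform points between them. The inner product is symmetric, so
$$\mathbb E\langle f(U_j),f(U_{j+1})\rangle=\mathbb E\,\frac{\|\Phi(U_{j+2})-\Phi(U_{j-1})\|^2}{(U_{j+2}-U_{j-1})^2}\ge0.\tag{6}$$

On a monotone piece, both coordinates of $f$ are monotone. Cut where either passes $\pm\kappa$, and also cut at the multiples of $1/d$. This gives at most $5k+d$ intervals $J$. By (5), on the interior of each $J$, one fixed coordinate of $f$ stays at least $\kappa$ or stays at most $-\kappa$. Hence $\|\Phi(t)-\Phi(s)\|\ge\kappa|t-s|$ on $J$. For every $y\in\mathbb R^2$,
$$\int_J\|\Phi-y\|^2\ge\frac1{2|J|}\iint_{J^2}\|\Phi(t)-\Phi(s)\|^2\,ds\,dt\ge\frac{\kappa^2|J|^3}{12}.\tag{7}$$
By convexity, $\sum_J|J|^3\ge(5k+d)^{-2}$.

For $d=3$, the density of $U_3$ is $3t^2$. Lemma 8 and (6) give $\mathbb E T=3\int_0^1\|\Phi\|^2$, and (7) proves the claim.

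For $d\ge4$, discard the nonnegative term $j=1$. For $2\le j\le d-2$, the density of $(U_{j-1},U_{j+2})$ at $s<t$ is
$$\frac{d!}{2\,(j-2)!\,(d-j-2)!}\,s^{j-2}(t-s)^2(1-t)^{d-j-2}.$$
Summing (6) with the binomial theorem gives
$$\mathbb ET\ge\frac{d!}{2(d-4)!}\iint_{s<t}\|\Phi(t)-\Phi(s)\|^2(1-t+s)^{d-4}\,ds\,dt.$$
Keep only pairs in the same block of length $1/d$, where the last factor is at least $1/e$. Within a block, symmetrize in $s,t$ and apply (7) with $y=\Phi(s)$. We obtain
$$\mathbb ET\ge\frac{d!}{2e(d-4)!}\cdot\frac1{2d}\cdot\frac{\kappa^2}{12}\sum_J|J|^3\ge\frac{cd^3}{(k+d)^2}.\qquad∎$$

### D.3 Proof of Theorem 2

For part 3, let $\Delta_0$ be the lower bound of Lemma 9, and put $\Delta=\mathbb E_{P_w}T\ge\Delta_0$. Chebyshev's inequality, applied to the event $\{T\ge\Delta_0/2\}$ under both laws, gives
$$1-\mathrm{TV}(P_w,\pi)\le Cd/\Delta_0^2\le C(k+d)^4/d^5.$$
Cauchy–Schwarz and Lemma 8 give
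$$\Delta=\sum_x\big(T(x)-\tfrac\Delta2\big)\big(P_w(x)-\pi(x)\big)\le H(P_w,\pi)\sqrt{Cd+\Delta^2}.$$
Thus $H(P_w,\pi)\ge c\min\{1,d^{5/2}/(k+d)^2\}$. Considering $k\ge d$ and $k<d$ separately gives the stated bound.

For part 2, split $[0,1]$ into $n$ equal cells. Let $w_n$ equal $1$ on the first half of each cell and $W$ on the second. Given that the unmasking times lie in distinct cells, the word is uniform on $\{1,W\}^d$. Hence $P_{w_n}\to\pi$ as $n\to\infty$. Choose $n$ with $H(P_{w_n},\pi)\le d^{5/2}/k^2$, and apply Theorem 3 to $w_n$. ∎

## E Proofs for unrestricted strengths

*Proof of Theorem 4, part 1.* On each of $k$ equal cells, replace $w$ by its nondecreasing rearrangement. Given that the unmasking times lie in distinct cells, the two words have the same law. The remaining event has probability at most $\binom d2/k$. ∎

For part 2, put $n=100d^2$. Consider the letters $(\xi,\zeta)\in[n]^2$, ordered lexicographically with $\xi$ first. Let $\omega^*:[0,1]\to[n]^2$ use each letter on one interval of length $n^{-2}$, arranged so that $\zeta$ is nondecreasing. For any $\omega:[0,1]\to[n]^2$, let $\tilde\mu_\omega$ be the law of the first $d-1$ letters of a word drawn from $\mu^d_\omega$.

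**Lemma 10.** *If $\omega$ has $k$ monotone pieces, then $1-\mathrm{TV}(\tilde\mu_\omega,\tilde\mu_{\omega^*})\le Ce^{-cd/\sqrt k}$.*

*Proof.* By adjusting $C$, we may assume $k\le d^2$. Put $N=d-1$. We first bound the overlap $\mathcal O=1-\mathrm{TV}(\mu_\omega^N,\mu_{\omega^*}^N)$.

**Reduction to inversions.** On the $i$-th piece of $\omega$, define $Z=(i-1)n+\xi$ if the piece is nondecreasing, and $Z=in+1-\xi$ otherwise. Then $Z\in[kn]$ is nondecreasing in time, and its value determines $\xi$.

Let $\alpha$ be the law of one letter of $\omega$. Generate the word by drawing a tuple $A\sim\alpha^{\otimes N}$, drawing each time independently given its letter, and sorting. For a letter of $\alpha$-probability zero, define $Z$ by the formula of the first piece.

Call a pair with $\zeta<\zeta'$ and $Z>Z'$ an *inversion*. Let $\chi(A)$ be the conditional probability of no inversion. Words from $\omega^*$ are sorted by $\zeta$, and their letters before sorting are independent and uniform. A sample with an inversion is not sorted by $\zeta$. Grouping words by their multiset of letters and applying Cauchy–Schwarz gives
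$$\mathcal O\le\sum_A\min\big\{n^{-2N},\,\alpha^{\otimes N}(A)\chi(A)\big\}\le\sum_A\sqrt{n^{-2N}\alpha^{\otimes N}(A)\chi(A)}\le\sqrt{\mathbb E_{\rm unif}\,\chi(A)}.$$

**Inversions are likely.** Now let the letters be uniform. Given $\zeta$, each value of $Z$ has probability at most $1/n$. Choose a conditional median $M(\zeta)\in[kn]$, and split $[kn]$ into $4k$ bins of $n/4$ consecutive integers. If $\zeta<\zeta'$ have medians in the same bin, then
$$\Pr(Z>Z'\mid\zeta,\zeta')\ge\Pr(Z\ge M(\zeta)\mid\zeta)\,\Pr(Z'<M(\zeta)\mid\zeta')\ge\tfrac12\cdot\tfrac14.$$

Take a group of $l=\lceil2\sqrt k\rceil+1$ samples. The chance that their medians lie in distinct bins is largest when the bins are equally likely. It is therefore at most $e^{-l(l-1)/(8k)}\le e^{-1/2}$. The chance of a repeated $\zeta$ is at most $\binom l2/n\le0.03$. So the group contains an inversion with probability at least $(1-e^{-1/2}-0.03)/8\ge1/24$. Disjoint groups are independent, and hence
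$$\mathcal O^2\le(23/24)^{\lfloor N/l\rfloor}\le Ce^{-cd/\sqrt k}.$$

**Dropping the last letter.** The law of $(U_1,\dots,U_{d-1})$ has density $d(1-U_{d-1})$ with respect to that of $d-1$ sorted uniform points. Under the former law, this density has mean $2d/(d+1)\le2$. For any $R>0$, Markov's inequality shows that $\tilde\mu_\omega$ is at most $R\mu_\omega^N$ plus a measure of mass at most $2/R$. The same holds for $\omega^*$. Their overlap is therefore at most $\inf_R(R\mathcal O+4/R)=4\sqrt{\mathcal O}$. ∎

*Proof of Theorem 4, part 2.* We construct data whose output reveals the first $d-1$ letters.

Put $L=2(n^2-1)$ and take a large integer $B$. Let $G_0$ be a cyclic group partitioned into classes $l=0,\dots,L$ of sizes $B^{L^2-l^2}$. On class $l$, set $\theta_0=2lL\log B/(W-1)$.

Under weights $e^{(a-1)\theta_0}$, class $l$ has probability proportional to $B^{-(l-\lambda)^2}$, where $\lambda=L(a-1)/(W-1)$. Let $\bar\lambda$ be the point of $[0,L]$ nearest to $\lambda$. Except with probability $\gamma=(L+1)B^{-3/4}$, the sampled class satisfies $|l-\bar\lambda|<1$.

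Identify the even classes, in increasing order, with the letters $[n]^2$. Let $\rho(a)$ be the even class nearest to $\bar\lambda$, with ties broken downward. Then $\rho$ is nondecreasing. Outside the exceptional event, the sampled class is either odd or equal to $\rho(a)$. It equals $\rho(a)$ when $\lambda$ is itself an even class. Use these latter strengths, which lie in $[1,W]$, to define $w^*$ with $\rho\circ w^*=\omega^*$.

Apply Lemma 6 with $G=G_0^{d-1}$, any $g_\star$, and
$$\theta(x_S)=\sum_{i\in S}\theta_0(x_{i,|S|}),\qquad\pi=P_{w^*},$$
where $x_{i,j}$ is coordinate $j$ of token $i$. The token revealed at step $j\le d-1$ draws its $j$-th coordinate as above, and its other coordinates uniformly. Each coordinate of the last token is also uniform, because $d\ge3$. A uniform coordinate corresponds to $\lambda=0$, so it has class zero except with probability $\gamma$.

Decode letter $j$ as the largest class among the $j$-th coordinates of all tokens, and reject if any decoded class is odd. Except with probability $d^2\gamma$, the decoder either rejects or returns $(\rho(a_1),\dots,\rho(a_{d-1}))$, and under $w^*$ it returns this word. Testing whether the decoded word lies in an optimal set gives
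$$\mathrm{TV}(P_w,P_{w^*})\ge\mathrm{TV}(\tilde\mu_{\rho\circ w},\tilde\mu_{\omega^*})-2d^2\gamma.$$
The function $\rho\circ w$ has $k$ monotone pieces. Choose $B$ so that $2d^2\gamma\le e^{-d}$, and apply Lemma 10. ∎

## F Proofs for schedule shapes

*Proof of Theorem 5.* Apply Lemma 6 with $G=\{\pm1\}$, $g_\star=1$, and
$$\theta(x_S)=\sum_{i\in S}\mathbf 1_{|S|\le i}\,x_i,\qquad\pi=P_{w^*}.$$
Fix a schedule $w$ and put $f=\tanh(w-1)$. Let $t_i$ be the unmasking time of position $i$, and let $R_i$ be its rank. Given the times, all tokens except the last one revealed are independent signs with means $f(t_i)\mathbf 1_{R_i\le i}$.

For fixed signs $\epsilon_i$, put $Y=\frac1d\sum_i\epsilon_ix_i$ and $y_w=\frac1d\sum_i\epsilon_i\Psi_w(i/d)$. We pass from $Y$ to $y_w$ in four steps, bounding the expected absolute change in each.

1. Replace the last token by a conditionally independent sign whose mean follows the same formula. This costs at most $2/d$.
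2. Replace each sign by its conditional mean. This costs at most $1/\sqrt d$.
3. Replace $\mathbf 1_{R_i\le i}$ by $\mathbf 1_{t_i\le i/d}$. Let $N_i\sim\mathrm{Bin}(d,i/d)$ count the times below $i/d$. By exchangeability, the indicators differ with probability $\mathbb E|N_i-i|/d$. This step therefore costs at most $1/(2\sqrt d)$.
4. Replace the independent variables $f(t_i)\mathbf 1_{t_i\le i/d}$ by their means $\Psi_w(i/d)$. This costs at most $1/\sqrt d$.

Thus $\mathbb E_{P_w}|Y-y_w|\le5/\sqrt d$ for every schedule $w$.

Write $D=D(w,w^*)$, and choose $\epsilon_i$ to be the sign of $\Psi_w(i/d)-\Psi_{w^*}(i/d)$, with either sign at zero. The difference $\Psi_w-\Psi_{w^*}$ is 2-Lipschitz, so $y_w-y_{w^*}\ge D-1/d$. If $D<2/d$, the claimed bound is trivial. Otherwise the gap is at least $D/2$. By Markov's inequality, the midpoint test has error at most $20/(D\sqrt d)$ under each law, which proves the bound.

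Finally, if $w$ is nondecreasing, then $\Psi_w$ is convex, is 1-Lipschitz, and vanishes at zero. Such functions form a compact set in the uniform norm. This set contains $\Psi_{w^*}$ only if $w^*$ is nondecreasing outside a null set. In every other case, $D(w,w^*)$ is bounded away from zero over all nondecreasing $w$. ∎
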